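# A Short Proof of the Threshold Policy for Pool Design in Prevalence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision of a prevalence estimate from pooled testing depends on how many specimens go into each pool. For a perfect test and a budget with per-test and per-specimen costs, Nguyen, Bish and Bish showed that the pool size minimizing the asymptotic variance follows a threshold policy in the prevalence. Their theorem covers a fixed number of pools, and a number of pools that is optimized as a continuous variable. We give a short, self-contained proof that treats both settings at once, for every prevalence in $(0,1)$. It rests on one algebraic identity for the ratio of the variances at consecutive pool sizes, and uses no derivatives or convexity. The same identity yields their solution of the robust models, under their assumption that the prevalence is at most $1/2$.

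**Keywords:** pooled testing, prevalence estimation, pool design, threshold policy, asymptotic variance.

## 1 Introduction

Surveillance programs often have to estimate the prevalence of an infection with few tests. *Pooled testing*, which goes back to Dorfman [2], stretches these tests by applying each one to a mixture of specimens. The tester must then choose a *pool design*, consisting of a pool size and a number of pools. Very small pools are nearly always negative and very large pools are nearly always positive, so the best choice depends on the prevalence.

Early studies of pooling for estimation include Thompson [12] and Sobel and Elashoff [11]. When the number of pools is fixed and the pool size is treated as continuous, the best size at prevalence $p$ is known to be about $1.59/|\log(1-p)|$ (e.g., [1]). A second stream of work compares integer pool sizes. Hardwick et al. [3] compare individual trials with pooled trials of a given size. Liu et al. [6] find the prevalence ranges on which a larger pool is more efficient, allowing for test errors. O'Neill and McLure [10] tabulate prevalence cut-offs for optimal sizes up to 40 when specimens are free. For imperfect tests, Huang et al. [4] study designs with both assay and specimen costs.

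The closest work is that of Nguyen, Bish and Bish [9], whose main theorem solves the integer pool size problem under a budget. It states that a decreasing sequence of *prevalence thresholds* cuts $(0,1)$ into intervals, one for each feasible pool size, on which that size is optimal. Theirs is the only proof of the full theorem that we know. It imports from [6] the monotonicity in $p$ of the variance ratio of two pool sizes. It then orders the thresholds of general pairs of sizes, separately in the two settings, by differentiation in the pool size, induction, and several case analyses.¹

In this paper, we prove the same theorem by comparing consecutive sizes only. With $q=1-p$, the ratio of the variances at sizes $m+1$ and $m$ is
$$\frac{m+H_m(p)}{m+K_m},\qquad\text{where } \frac{1}{H_m(p)}=\frac{q+q^2+\cdots+q^m}{m},$$
and $K_m>1$ is an explicit number that does not involve $p$. An average of decreasing powers shows at a glance that $H_m(p)$ increases in both $m$ and $p$, while $K_m$ visibly decreases in $m$. These facts give the existence, the uniqueness, and the order of the thresholds. No result from [6] or [9] is used.

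The theorem and the models are due to [9], and the idea of studying variance ratios is taken from [6], as used in [9]. Comparing a group size with its neighbors is standard in group testing (e.g., [7]). Viewing a fixed number of pools as the case of free specimens appears in [4] and in the proof of Lemma 4 of [9]. Our contribution is the above form of the ratio and the proof that it gives.

Section 2 sets up the models, and Section 3 presents the identity and its consequences for the thresholds. Section 4 gives the optimal designs, Section 5 illustrates them, and Section 6 concludes. The proofs are in Appendix C.

¹ We refer throughout to the manuscript of [9] revised on June 18, 2021. Two steps there need repair. The derivative in the proof of Lemma 1, Part 2a, has the exponent $m_1-m_2$ where differentiation gives $m_2-m_1$. The proof of Lemma 3 uses $\log(1-\pi)<-1$ for $\pi<2/3$, which fails for $\pi\le 1-1/e$. Both monotonicity statements are nevertheless true; see Appendix B.

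## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

Specimens are infected independently with probability $p\in(0,1)$, and we write $q=1-p$. The tester applies a perfect test to $n$ pools of $m\in\mathbb Z^+$ specimens each. The design criterion is the asymptotic variance of the maximum likelihood estimator of $p$ (e.g., [5, 9]):
$$\sigma^2(m,n;p)=\frac{1-q^m}{n\,m^2q^{m-2}}. \tag{1}$$
Each test costs $c_f>0$ and each specimen costs $c_v>0$. A design must satisfy $n(c_f+c_vm)\le B$, where the budget is $B\ge c_f+c_v$. We do not need the assumption $c_f>c_v$ made in [9].

### 2.2 Models for Pool Design Optimization

We keep the model names of [9]. In *Problem S*, an integer $n$ with $1\le n\le B/(c_f+c_v)$ is given, and only $m$ is chosen. In *Problem J*, both are chosen. As in Theorem 1 of [9], $n$ is then continuous, and we require $n\ge1$, which gives the bound on the pool size used there.

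The deterministic models, *D-S* and *D-J*, minimize $\sigma^2(m,n;p_0)$ for a point estimate $p_0\in(0,1)$. The robust models, *M-S* and *M-J*, minimize the maximum of $\sigma^2(m,n;p)$ over $p\in[p_{LB},p_{UB}]$.

Since (1) is proportional to $1/n$, the best number of pools of size $m$ in *Problem J* is $n^*(m)=B/(c_f+c_vm)$. Substituting this value shows that both deterministic models minimize a positive constant times
$$V_m(p)=\frac{1+\rho m}{m^2}\cdot\frac{1-q^m}{q^{m-2}} \tag{2}$$
over $m\in\{1,\dots,M\}$, at $p=p_0$, with the following parameters.

| Problem | $\rho$ | $M$ | Constant |
|---|---|---|---|
| *S* | $0$ | $\lfloor (B-c_fn)/(c_vn)\rfloor$ | $1/n$ |
| *J* | $c_v/c_f$ | $\lfloor (B-c_f)/c_v\rfloor$ | $c_f/B$ |

It therefore suffices to study (2) for an arbitrary $\rho\ge0$.

## 3 Properties of the Asymptotic Variance Function

We first separate the effect of the prevalence from the effect of the costs. For $m\in\mathbb Z^+$, let
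$$H_m(p)=\frac{m}{q+q^2+\cdots+q^m},\qquad K_m=1+\frac{1+1/m}{1+\rho(m+1)}.$$

**Lemma 1.** For all $\rho\ge0$, $m\in\mathbb Z^+$ and $p\in(0,1)$,
$$\frac{V_{m+1}(p)}{V_m(p)}=\frac{m+H_m(p)}{m+K_m}. \tag{3}$$

Thus, adding a specimen to each pool lowers the variance exactly when $H_m(p)<K_m$. The next lemma locates the prevalence at which this stops being true.

**Lemma 2.** For all $\rho\ge0$ and $m\in\mathbb Z^+$, the equation $H_m(p)=K_m$ has a unique solution $\pi_m\in(0,1)$. Further:

1. $V_{m+1}(p)-V_m(p)$ has the same sign as $p-\pi_m$, for all $p\in(0,1)$.
2. $\pi_{m+1}<\pi_m$.
3. $\pi_1=2/(3+2\rho)$.

By Part 1, $\pi_m$ is the only prevalence at which sizes $m$ and $m+1$ have equal variance. It is therefore the prevalence threshold that [9] denotes by $\pi_0^S(m,m+1)$ when $\rho=0$, and by $\pi_0^J(m,m+1)$ when $\rho=c_v/c_f$.

## 4 Pool Design Optimization

We can now state the main theorem. If $M=1$, then $m=1$ is the only feasible pool size, so we take $M\ge2$.

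**Theorem 1.** (Theorem 1 of [9]) Consider *D-S*, or *D-J* with continuous $n$, with $\rho$ and $M$ as in Section 2.2. For every $p_0\in(0,1)$, a pool size $m\in\{1,\dots,M\}$ is optimal if and only if
$$\begin{cases}
p_0\le\pi_{M-1}, & \text{when } m=M,\\
\pi_m\le p_0\le\pi_{m-1}, & \text{when } 1<m<M,\\
\pi_1\le p_0, & \text{when } m=1.
\end{cases}$$
Here $\pi_1=2/3$ for *D-S* and $\pi_1=2c_f/(3c_f+2c_v)$ for *D-J*. In *D-J*, the optimal number of pools is $B/(c_f+c_vm)$.

Because the thresholds strictly decrease, these intervals cover $(0,1)$ and meet only at their endpoints. The optimal size is therefore unique unless $p_0=\pi_m$ for some $m<M$, in which case exactly $m$ and $m+1$ are optimal. The thresholds need not be computed: the least $m<M$ with $H_m(p_0)\ge K_m$ is optimal, and $M$ is optimal if there is no such $m$.

The robust models reduce to the deterministic ones under the assumption, also made in Section 4 of [9], that the prevalence is at most $1/2$.

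**Theorem 2.** (Theorem 2 of [9]) Let $0<p_{LB}\le p_{UB}\le 1/2$. For $X\in\{S,J\}$, *M-X* has the same optimal designs and the same optimal value as *D-X* with $p_0=p_{UB}$.

The dependence of the design on the prevalence and on the costs, studied in Corollaries 1 and 2 of [9], also follows.

**Corollary 1.** In *D-S* and *D-J*, the smallest and the largest optimal pool sizes are non-increasing in $p_0$. For fixed $M$ and $p_0$, they are non-decreasing in $c_f/c_v$.

By Theorem 2, the same holds for the robust models, with $p_{UB}\le1/2$ in place of $p_0$.

## 5 Case Study: West Nile Virus Prevalence in Mosquitoes

We illustrate Theorems 1 and 2 with the data of [9]: $c_f=72$, $c_v=4$, $B=8160$, $p_0=0.0465$ and $p_{UB}=0.09$. Then $M=50$ in *Problem S* with $n=30$, and $M=2022$ in *Problem J*. In each row of Table 1, the inequalities $H_{m^*-1}<K_{m^*-1}$ and $H_{m^*}>K_{m^*}$ certify that $m^*$ is the unique optimal size.

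Table 1: Optimal pool sizes and their certificates.

| Model | $p$ | $m^*$ | $H_{m^*-1}$ | $K_{m^*-1}$ | $H_{m^*}$ | $K_{m^*}$ |
|---|---|---|---|---|---|---|
| *D-S* | 0.0465 | 33 | 1.9954 | 2.0313 | 2.0314 | 2.0303 |
| *M-S* | 0.09 | 17 | 2.0317 | 2.0625 | 2.1049 | 2.0588 |
| *D-J* | 0.0465 | 18 | 1.4940 | 1.5294 | 1.5250 | 1.5135 |
| *M-J* | 0.09 | 11 | 1.6198 | 1.6828 | 1.6850 | 1.6545 |

The first two sizes agree with Table 2 of [9]. That table reports 19 and 12 for the joint models, because it restores the integrality of $n$ by branch and bound, a step that lies outside Theorem 1.

## 6 Conclusions and Future Research Directions

The threshold policy of [9] comes from comparing an increasing sequence, $H_m(p)$, with a decreasing one, $K_m$. The two design settings differ only in the value of one parameter in $K_m$ and in the largest feasible pool size. Our argument relies on the geometric sum in (1), which is special to perfect tests. A natural next step is to look for a similar identity under misclassification [6] or dilution [8].

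## References

[1] V. Brault, B. Mallein, and J.-F. Rupprecht. Group Testing as a Strategy for the Epidemiologic Monitoring of COVID-19. arXiv:2005.06776, 2020.

[2] R. Dorfman. The Detection of Defective Members of Large Populations. *The Annals of Mathematical Statistics*, 14(4):436–440, 1943.

[3] J. Hardwick, C. Page, and Q. F. Stout. Sequentially Deciding Between Two Experiments for Estimating a Common Success Probability. *Journal of the American Statistical Association*, 93:1502–1511, 1998.

[4] S.-H. Huang, M.-N. L. Huang, and K. Shedden. Cost Considerations for Efficient Group Testing Studies. *Statistica Sinica*, 2020. doi:10.5705/ss.202017.0408.

[5] J. M. Hughes-Oliver and W. H. Swallow. A Two-Stage Adaptive Group-Testing Procedure for Estimating Small Proportions. *Journal of the American Statistical Association*, 89(427):982–993, 1994.

[6] A. Liu, C. Liu, Z. Zhang, and P. S. Albert. Optimality of Group Testing in the Presence of Misclassification. *Biometrika*, 99(1):245–251, 2012.

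[7] Y. Malinovsky and P. S. Albert. Revisiting Nested Group Testing Procedures: New Results, Comparisons and Robustness. arXiv:1608.06330, 2017.

[8] C. S. McMahan, J. M. Tebbs, and C. R. Bilder. Regression Models for Group Testing Data with Pool Dilution Effects. *Biostatistics*, 14(2):284–298, 2013.

[9] N. T. Nguyen, E. K. Bish, and D. R. Bish. Optimal Pooled Testing Design for Prevalence Estimation under Resource Constraints. Manuscript, revised June 18, 2021.

[10] B. O'Neill and A. McLure. An Examination of the Generalised Pooled Binomial Distribution and its Information Properties. arXiv:2108.04396, 2021.

[11] M. Sobel and R. M. Elashoff. Group Testing with a New Goal, Estimation. *Biometrika*, 62(1):181–193, 1975.

[12] K. H. Thompson. Estimation of the Proportion of Vectors in a Natural Population of Insects. *Biometrics*, 18(4):568–578, 1962.

## Appendix

### Appendix A: Summary of Notation

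| Symbol | Meaning |
|---|---|
| $m$, $n$ | Pool size and number of pools |
| $p$, $q$ | Prevalence and $1-p$ |
| $p_0$, $[p_{LB},p_{UB}]$ | Point estimate and range of the prevalence |
| $c_f$, $c_v$, $B$ | Cost per test, cost per specimen, and budget |
| $\rho$, $M$ | Cost parameter and largest feasible pool size |
| $V_m(p)$ | Rescaled asymptotic variance, Eqn. (2) |
| $H_m(p)$, $K_m$ | Prevalence term and cost term in Eqn. (3) |
| $\pi_m$ | Prevalence threshold between sizes $m$ and $m+1$ |

### Appendix B: Supporting Results

The following result is not needed for Theorems 1 and 2. It shows that (3) also recovers the properties of general thresholds in Propositions 1 and 2 and Lemmas 1, 3 and 4 of [9].

**Proposition 1.** Let $\rho\ge0$, and let $m_1<m_2$ be positive integers. There is a unique $\pi(m_1,m_2)\in(0,1)$ such that $V_{m_2}(p)-V_{m_1}(p)$ has the same sign as $p-\pi(m_1,m_2)$ for all $p\in(0,1)$. It is strictly decreasing in each of $m_1$, $m_2$ and $\rho$.

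### Appendix C: Proofs

**Proof of Lemma 1:** By (2),
$$\frac{V_{m+1}(p)}{V_m(p)}=\frac{1-q^{m+1}}{q(1-q^m)}\;\Bigg/\;\frac{(m+1)^2(1+\rho m)}{m^2\,(1+\rho(m+1))}.$$
Cancelling $1-q$, the first fraction equals
$$\frac{1+q+\cdots+q^m}{q+\cdots+q^m}=1+\frac{H_m(p)}{m}.$$
Since $(m+1)(1+\rho m)=m(1+\rho(m+1))+1$, the second equals
$$\Big(1+\frac1m\Big)\Big(1+\frac{1}{m(1+\rho(m+1))}\Big)=1+\frac{K_m}{m}.\qquad\square$$

**Proof of Lemma 2:** The number $1/H_m(p)$ is the average of $q,q^2,\dots,q^m$. Hence $H_m$ is continuous and strictly increasing, from $1$ at $p=0$ to $\infty$ as $p\to1$. Since $K_m>1$, the solution $\pi_m$ exists and is unique.

*Part 1.* By (3), $V_{m+1}(p)-V_m(p)$ has the sign of $H_m(p)-K_m$, which is the sign of $p-\pi_m$.

*Part 2.* Including the smaller term $q^{m+1}$ lowers the average, so $H_{m+1}>H_m$ on $(0,1)$. Also $K_{m+1}<K_m$, because $1+1/m$ decreases in $m$ and $1+\rho(m+1)$ does not. Therefore
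$$H_{m+1}(\pi_m)>H_m(\pi_m)=K_m>K_{m+1}=H_{m+1}(\pi_{m+1}),$$
which gives $\pi_m>\pi_{m+1}$.

*Part 3.* The equation $H_1(p)=K_1$ reads $1/(1-p)=(3+2\rho)/(1+2\rho)$, so $p=2/(3+2\rho)$. $\square$

**Proof of Theorem 1:** By Part 1 of Lemma 2, the stated condition says exactly that $m$ is no worse than its feasible neighbors. It is therefore necessary.

Conversely, suppose that it holds. For $k<m$, Lemma 2 gives $p_0\le\pi_{m-1}\le\pi_k$, so $V_{k+1}(p_0)\le V_k(p_0)$. For $m\le k<M$, it gives $p_0\ge\pi_m\ge\pi_k$, so $V_{k+1}(p_0)\ge V_k(p_0)$. Thus
$$V_1(p_0)\ge\cdots\ge V_m(p_0)\le\cdots\le V_M(p_0),$$
and $m$ is optimal. The values of $\pi_1$ are Part 3 of Lemma 2 with $\rho=0$ and $\rho=c_v/c_f$, and the number of pools was found in Section 2.2. $\square$

This completes the proof of the main theorem.

**Proof of Theorem 2:** The function $V_1(p)=(1+\rho)p(1-p)$ increases on $(0,1/2]$, and every ratio (3) is positive and increasing in $p$. Their product $V_m(p)$ therefore increases on $(0,1/2]$. For each design, $\sigma^2(m,n;p)$ is $V_m(p)$ times a positive factor independent of $p$, so its maximum over $[p_{LB},p_{UB}]$ is $\sigma^2(m,n;p_{UB})$. The two models thus have the same objective and the same feasible set. $\square$

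**Proof of Corollary 1:** By Theorem 1, the smallest and largest optimal sizes are $1+\#\{k<M:\pi_k>p_0\}$ and $1+\#\{k<M:\pi_k\ge p_0\}$. Both are non-increasing in $p_0$. In *D-J*, raising $c_f/c_v$ lowers $\rho$, which raises every $K_k$ and hence every $\pi_k$. In *D-S*, the thresholds do not depend on the costs. $\square$

**Proof of Proposition 1:** By (3),
$$\frac{V_{m_2}(p)}{V_{m_1}(p)}=\prod_{k=m_1}^{m_2-1}\frac{k+H_k(p)}{k+K_k}.$$
Each factor is continuous and strictly increasing in $p$, is below $1$ near $p=0$, and tends to $\infty$ as $p\to1$. The same is then true of the product, which proves the first claim. Each factor also strictly increases in $\rho$, so $\pi(m_1,m_2)$ strictly decreases in $\rho$.

Now set $p=\pi(m_1,m_2)$, so that the product equals $1$. Some factor is at least $1$, so Lemma 2 gives $p\ge\pi_{m_2-1}>\pi_{m_2}$. Appending the factor with $k=m_2$ therefore makes the product exceed $1$, and $\pi(m_1,m_2+1)<p$.

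Finally, let $m_2\ge m_1+2$. Then $p<\pi_{m_1}$, since otherwise the first factor would be at least $1$ and all the others would exceed $1$. Deleting the first factor therefore makes the product exceed $1$, and $\pi(m_1+1,m_2)<p$. $\square$
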